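# Bandwidth Sets of Edit Kernels and Rational Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance $d$ on strings is commonly turned into a kernel $\exp(-td)$. The values of $t\ge 0$ for which this kernel is positive definite and symmetric (PDS) form a closed additive semigroup containing $0$. We show that in two settings nothing more can be said. For the binary edit-distance with gap cost $1$ and any irrational substitution cost in $(0,2)$, every such semigroup is obtained exactly on a suitable language, not necessarily regular. On the set of all binary strings, every such semigroup is obtained from a metric computed by one fixed tropical transducer with one real parameter. With weights in $\mathbb Z[\sqrt2]$, tropical transducers give exactly the effectively closed semigroups. For the unit-cost edit-distance we prove a partial result: for all $\tau>0$ and all closed $F\subseteq[\tau,2\tau]$, the set $\{0\}\cup F\cup[2\tau,\infty)$ is obtained on a suitable binary language.

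## 1 Motivation

Sequence data often come with a distance rather than an inner product. A usual remedy is to train with $\exp(-td)$ and to tune the bandwidth parameter $t$, as is done for edit kernels in computational biology [11]. By Schoenberg's theorem, all $t>0$ give a PDS kernel exactly when $d$ is negative definite [4].

Cortes, Haffner, and Mohri [5] studied this construction for distances computed by weighted transducers. They proved that the edit-distance over two or more letters is not negative definite, so that some bandwidth fails. Their results leave open what the valid bandwidths look like. The closure of PDS kernels under products and limits makes them a closed additive semigroup. For a distance as special as the edit-distance, or one computed with finitely many states, one might expect more: a threshold, finitely many intervals, or at least some further relation among valid bandwidths.

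We construct examples showing that these expectations fail.

- Every closed semigroup is the set of valid bandwidths of a rational metric on $\{a,b\}^*$ (Theorem 1).
- Every closed semigroup is the set of valid bandwidths of the edit-distance on some binary language, provided that the ratio of substitution cost to gap cost is irrational and less than $2$ (Theorem 2).
- For unit costs, the valid bandwidths on a binary language can form any closed pattern between $\tau$ and $2\tau$, for example a Cantor set (Theorem 3).

The closest earlier work concerns entrywise powers of finite matrices. FitzGerald and Horn [6] showed that the exponents preserving positivity of all $n\times n$ PDS matrices with non-negative entries are $\mathbb N\cup[n-2,\infty)$. Jain [7] showed that a single matrix can have exactly this set. Baslingker and Dan [3] found matrices whose set contains several disjoint intervals, and finite unions of intervals also occur for convolution powers [10]. Section 4.1 proves the statement about finite matrices that we need as a tool. Our subject is what can be realized by edit-distances and by transducers.

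For the edit-distance itself, earlier results bound the distortion of embeddings [2, 8, 14] and do not describe the valid bandwidths. We use the copy of $K_{2,n}$ found by Andoni et al. [2] as a building block.

## 2 Preliminaries

This section fixes the notation for kernels and transducers. Exponentials of kernels and matrices are taken entrywise, and $\mathbf 1$ denotes the all-ones kernel. A symmetric kernel is *PDS* if its finite principal submatrices have no negative eigenvalue. PDS kernels are closed under sums, products, and pointwise limits [4].

**Definition 1.** *A function $d$ on $\Sigma^*\times\Sigma^*$ is* rational *if there is a finite-state transducer with real weights and no $\epsilon$-cycle such that $d(x,y)$ is the least total weight of an accepting path labeled with $(x,y)$.*

This is the notion of [5] for the tropical semiring, with the weight itself as output. Functions of one string computed in the same way by automata are also called rational.

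We use the standard closure properties. Rational functions are closed under minimum and under preprocessing of their arguments by deterministic transducers. If $f$ and $f'$ are rational functions of one string, then $f(x)+f'(x)$ and $f(x)+f'(y)$ are rational. These constructions only add and copy weights.

For $0<\sigma\le2$, we denote by $d_\sigma$ the edit-distance on $\{a,b\}^*$ in which insertions and deletions cost $1$ and substitutions cost $\sigma$. Thus $d_1$ is the distance considered in [5]. We use two standard facts: $d_\sigma(x,y)\ge\big||x|-|y|\big|$, and removing a common prefix or suffix does not change $d_\sigma$.

## 3 Bandwidth Sets - Definition

**Definition 2.** *The* bandwidth set *of a real symmetric kernel $d$ is*
$$W(d)=\{t\ge0:\ \exp(-td)\text{ is PDS}\}.$$
*A* closed semigroup *is a closed subset of $[0,\infty)$ that contains $0$ and is closed under addition. It is* effectively closed *if its complement in $\mathbb R$ is the union of a recursively enumerable (r.e.) family of open intervals with rational endpoints.*

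Every bandwidth set is a closed semigroup. Adding a *potential* $g(x)+g(y)$ to $d(x,y)$ does not change $W(d)$.

For $C\subseteq(0,\infty)$, let $\langle C\rangle$ be the set of finite sums of elements of $C$, including $0$. If $S\neq[0,\infty)$ is a closed semigroup, then $0$ is isolated in $S$, since otherwise $S$ would be dense in $[0,\infty)$. Hence, for each integer $R\ge1$, the set
$$C_R=(S\cap(0,R])\cup[R,2R]$$
is compact, and $\langle C_R\rangle=S\cup[R,\infty)$.

**Definition 3.** *Let $S\ne[0,\infty)$ be a closed semigroup. A finite symmetric matrix $k$ is $S$-*stable *if, for some $R$, all eigenvalues of $\exp(-sk)$ are positive for all $s\in C_R$.*

If $k$ is $S$-stable, then $S\subseteq W(k)$. Both $S$-stability and a condition $t_0\notin W(k)$ survive small perturbations of $k$ and the addition of potentials.

The following lemma allows us to reset the diagonal of a kernel to zero by repeating each point many times.

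**Lemma 1.** *Let $k$ be a symmetric kernel on $I$, and let $g:I\to\mathbb R$ satisfy $2g(i)+k(i,i)>0$. Define $d$ on $I\times\{1,2,\dots\}$ to be zero on the diagonal and*
$$d((i,p),(j,q))=k(i,j)+g(i)+g(j)$$
*at distinct points. Let $d^{(m)}$ be its restriction to $I\times\{1,\dots,m\}$.*

1. *If $t\in W(k)$, then $\exp(-td)$ is the sum of a PDS kernel and the diagonal kernel with entries $1-e^{-t(2g(i)+k(i,i))}$.*
2. *If $t\ge0$ and $t\notin W(k)$, then $t\notin W(d^{(m)})$ for all large $m$.*

*In particular, $W(d)=W(k)$.*

*Proof.* For every $t$, subtracting the stated diagonal kernel from $\exp(-td)$ leaves $\exp(-t(k(i,j)+g(i)+g(j)))$. This proves the first claim. For the second, take a finitely supported vector on $I$ at which the quadratic form of this last kernel is negative. Divide each coefficient equally among $m$ copies. The diagonal kernel then contributes only $O(1/m)$. □

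## 4 Theoretical Results on Rational Metrics

This section determines the bandwidth sets of rational metrics. We first exclude one bandwidth at a time with finite matrices whose entries are small. We then place all these matrices in one transducer. Smallness is what allows the transducer to neutralize the strings that do not encode one of them.

### 4.1 Excluding One Bandwidth

For a finite set $V$, we consider real polynomials in commuting variables $z_v$, $v\in V$, subject to $z_v^2=0$. For $X\subseteq V$, write $f(X)$ for the coefficient of $z^X=\prod_{v\in X}z_v$ in $f$. We write $f>0$ if all $2^{|V|}$ coefficients are positive.

For $\nu$ with no constant term, let $p_t=\sum_{n\ge0}(t\nu)^n/n!$, a finite sum. Then $p_t(\emptyset)=1$ and $p_sp_t=p_{s+t}$ for all real $s,t$. Moreover,
$$p_t(X)=\sum_{\mathcal P\text{ partition of }X}\ \prod_{B\in\mathcal P}t\,\nu(B).\tag{1}$$

**Lemma 2.** *Let $C\subset(0,\infty)$ be compact and non-empty, and let $t_0\in\mathbb R\setminus\langle C\rangle$. There are $V$ and $\nu$ such that $p_s>0$ for all $s\in C$ and $p_{t_0}$ has a negative coefficient.*

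*Proof.* We prove the claim for $t_0<n\min C$ by induction on $n\ge0$. If $t_0<0$, take $\nu=z$, so that $p_t=1+tz$.

Now let $t_0>0$. Every point of the compact set $t_0-C$ lies outside $\langle C\rangle$ and is covered by the induction hypothesis. A negative coefficient stays negative for nearby values of $t$. Adding finitely many of the resulting polynomials, in disjoint sets of variables, multiplies their exponentials. We thus obtain $\nu$ such that, for every $s\in C$,
$$p_s>0\qquad\text{and}\qquad p_{t_0-s}(X_s)<0\ \text{ for some }X_s\subseteq V.$$
If $p_{t_0}$ has a negative coefficient, we are done. Assume that it has none.

For $s\in C$, put $u=z^{V\setminus X_s}p_{-s}+\eta$, where $\eta>0$ is small. Then
$$up_s=z^{V\setminus X_s}+\eta p_s>0,\qquad (up_{t_0})(V)=p_{t_0-s}(X_s)+\eta p_{t_0}(V)<0.$$
Also $up_{s'}>0$ for $s'$ near $s$. By compactness, there are $u_1,\dots,u_J$ such that $(u_jp_{t_0})(V)<0$ for every $j$, while each $s\in C$ has some $j$ with $u_jp_s>0$.

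We combine these polynomials into one. Take $m$ disjoint copies of $V$, with copies $\nu_1,\dots,\nu_m$ of $\nu$, and let $P_t$ be the product of the $m$ copies of $p_t$. Define a polynomial $\beta$ by its coefficients:
$$\beta(Z_1,\dots,Z_m)=\max_j\frac1m\sum_{i=1}^m u_j(Z_i).$$

Fix $t\in C\cup\{t_0\}$ and $X_1,\dots,X_m\subseteq V$, and put $w_i=\sum_{Y\subseteq X_i}p_t(Y)\ge1$. Choose sets $Z_i\subseteq X_i$ independently, with probabilities $p_t(X_i\setminus Z_i)/w_i$. Then
$$(\beta P_t)(X_1,\dots,X_m)=\Big(\prod_iw_i\Big)\,\mathbb E\,\beta(Z_1,\dots,Z_m),\qquad \mathbb E\,u_j(Z_i)=\frac{(u_jp_t)(X_i)}{w_i}.$$

For $t=s\in C$, bound the maximum from below by a term $j$ with $u_jp_s>0$. This gives $\beta P_s>0$ for every $m$. For $t=t_0$ and $X_1=\dots=X_m=V$, the law of large numbers gives
$$\mathbb E\,\beta\longrightarrow\max_j\,(u_jp_{t_0})(V)/w_1<0.$$
Thus $\beta P_{t_0}$ has a negative coefficient for large $m$.

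Finally, introduce a new variable $z_0$ and let $\nu'=\sum_i\nu_i+z_0\beta$. The corresponding exponential is $P_t+tz_0\beta P_t$, which has the required properties. □

A *table* is a real function $\lambda$ on the non-empty subsets of some $V=\{1,\dots,n\}$. It is *small* if its values lie in $\mathbb Z[\sqrt2]$ and $\sum_B|\lambda(B)|\le\frac12$. A table defines a matrix indexed by the subsets of $V$:
$$k_\lambda(X,Y)=-\sum_{\emptyset\ne B\subseteq X\cap Y}\lambda(B).$$
Expanding $\prod_B\big(1+(e^{t\lambda(B)}-1)\big)$ gives
$$e^{-tk_\lambda(X,Y)}=\sum_{Z\subseteq X\cap Y}\mu_t(Z),\qquad \mu_t(Z)=\sum_{\bigcup\mathcal F=Z}\ \prod_{B\in\mathcal F}\big(e^{t\lambda(B)}-1\big),\tag{2}$$
where $\mathcal F$ ranges over sets of non-empty subsets of $V$. In particular $\mu_t(\emptyset)=1$.

The inclusion matrix of the subsets of $V$ is invertible. Hence, as in [12], $\exp(-tk_\lambda)$ is congruent to the diagonal matrix with entries $\mu_t(Z)$.

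**Proposition 1.** *Let $S$ be a closed semigroup and $t_0\in(0,\infty)\setminus S$. There is a small table $\lambda$ such that $k_\lambda$ is $S$-stable and $t_0\notin W(k_\lambda)$.*

*Proof.* Apply Lemma 2 to $C_R$ with $R>t_0$, and put $\lambda(B)=\varepsilon^{|B|}\nu(B)$. In (2), a family that is not a partition of $Z$ contributes $O(\varepsilon^{|Z|+1})$. By (1),
$$\mu_t(Z)=\varepsilon^{|Z|}\big(p_t(Z)+O(\varepsilon)\big)$$
uniformly for $t\in C_R\cup\{t_0\}$. For small $\varepsilon$, both conclusions hold and $\sum_B|\lambda(B)|<\frac12$. Since $\mathbb Z[\sqrt2]$ is dense, a perturbation makes the table small. □

### 4.2 Checking Computations in the Tropical Semiring

The next lemma combines two known ideas. The first is the simulation of counter machines by tropical automata, due to Almagor, Boker, and Kupferman [1] following Krob's undecidability theorem [9]. The second is the storage of a language in the digits of a real weight, as in Siegelmann and Sontag [15].

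**Lemma 3.** *For every language $L\subseteq\Gamma^*$, there are an alphabet $\Delta$, a morphism $\pi:\Delta^*\to\Gamma^*$, and a rational function $f:\Delta^*\to\{0\}\cup(-\infty,-1]$ such that $L=\pi(f^{-1}(0))$. The construction depends on $L$ only through a number $\alpha\in[\frac13,\frac23]$, and its weights lie in $\mathbb Z+\mathbb Z\alpha$. If $L$ is r.e., there is also such a construction with integer weights.*

*Proof.* Suppose first that $L$ is r.e. Then it is accepted by a counter machine [13]. Its counters start at zero, and each transition reads a letter, increments a counter, decrements a positive counter, or checks that a counter is zero. Let $\Delta$ be the set of transitions, and let $\pi$ return the letters read. Let $v_i(w)$ be the number of increments minus the number of decrements of counter $i$ in $w$. Define $f(w)$ as the minimum of the following integers:

- $0$;
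- $-1$, if $w$ is not a path from the initial control state to an accepting one;
- $v_i(w')$, for each $i$ and each prefix $w'$ of $w$;
- $-v_i(w')$, for each prefix $w'$ ending with a zero check of counter $i$.

An automaton computes $f$ by guessing the counter and the prefix. The value is $0$ exactly when $w$ is an accepting computation.

For arbitrary $L$, list $\Gamma^*$ effectively as $u_1,u_2,\dots$. Put $\alpha=\sum_{n\ge1}\alpha_n4^{-n}$, where $\alpha_n=2$ if $u_n\in L$ and $\alpha_n=1$ otherwise. The first construction gives a function $f'$ for the fixed decidable language
$$\{u_n\uparrow^{4^n}\downarrow^{p}:\ n\ge1,\ p\equiv2\pmod 4\}.$$
Let $\ell(w)$ be $\alpha$ times the number of letters $\uparrow$ read by $w$, minus the number of letters $\downarrow$ read. Put $f=\min(f',3\ell,3-3\ell)$, and let $\pi$ also erase the arrows.

If $f'(w)=0$, then $\ell(w)=4^n\alpha-p$. The fractional part of $4^n\alpha$ lies in $[\frac13,\frac23]$. Hence $f(w)=0$ if $p=\lfloor4^n\alpha\rfloor$, and $f(w)\le-1$ otherwise. Since $\lfloor4^n\alpha\rfloor\equiv\alpha_n\pmod4$, the first case is possible exactly when $u_n\in L$. □

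### 4.3 A General Construction of Rational Metrics

**Theorem 1.** *Let $\Sigma=\{a,b\}$.*

1. *There is one transducer, with weights that are affine functions of a real parameter $\alpha$, such that for every closed semigroup $S$ some value of $\alpha$ makes it compute a metric $d$ on $\Sigma^*$ with $W(d)=S$.*
2. *A set is the bandwidth set of a rational metric on $\Sigma^*$ with weights in $\mathbb Z[\sqrt2]$ iff it is an effectively closed semigroup.*

*Proof.* Let $\mathcal T$ be the set of small tables $\lambda$ for which $k_\lambda$ is $S$-stable. If $S=[0,\infty)$, let $\mathcal T=\emptyset$. By Proposition 1,
$$S=\{t\ge0:\ t\in W(k_\lambda)\text{ for all }\lambda\in\mathcal T\}.\tag{3}$$

*Encoding.* Let $\Gamma$ consist of two marks, $\circ$ and $\bullet$, and four letters with values $\pm1,\pm\sqrt2$. Encode a pair $(\lambda,X)$, with $X\subseteq V$, by one block for each non-empty $B\subseteq V$, in a fixed order. The block starts with $\bullet$ if $B\subseteq X$ and with $\circ$ otherwise. It continues with a canonical string of letters whose values sum to $\lambda(B)$.

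Let $L$ be the set of codes with $\lambda\in\mathcal T$, and take $\Delta,\pi,f$ from Lemma 3. Call $w\in\Delta^*$ *good* if $f(w)=0$.

Any $u\in\Gamma^*$ can be cut into blocks before each mark, and the value of a block is the sum of the values of its letters. Let $N(u)$ be the sum of the absolute values of the blocks. Then $-N$ is rational, since an automaton can guess a sign for each block.

Write $u\sim u'$ if the two strings become equal when the marks are identified. In that case, let $\kappa(u,u')$ be the total value of the blocks marked $\bullet$ in both. Note that $N(u)=N(u')$ and $|\kappa(u,u')|\le N(u)$. If $u\not\sim u'$, put $\kappa(u,u')=-\infty$. A transducer reading both strings in step computes $-\kappa$. Two codes are related by $\sim$ exactly when they have the same table.

*The metric.* For an integer $c$, define
$$g(w)=c(|w|+1)+2f(w)+1-N(\pi w),$$
$$D(w,w')=\min\big\{g(w)+g(w'),\ \ c(|w|+|w'|+2)-\kappa(\pi w,\pi w')\big\}.$$
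Both functions are rational. Since $f$ and $N\circ\pi$ are $O(|w|+1)$ uniformly in $\alpha$, we can fix $c$ so that $g\ge2$.

Write $D(w,w')=g(w)+g(w')-\theta(w,w')$. If $\pi w\not\sim\pi w'$, then $\theta=0$. Otherwise,
$$\theta(w,w')=\max\{0,\ 2f(w)+2f(w')+2-2N+\kappa\}.$$
If either string is not good, the second term is at most $-2N+\kappa\le0$, and again $\theta=0$. If both are good and encode $(\lambda,X)$ and $(\lambda,Y)$, then $N\le\frac12$ and
$$\theta(w,w')=2-2N-k_\lambda(X,Y)\in[\tfrac12,2].\tag{4}$$

Assign to the letters of $\Delta$ distinct binary words of a common length, leaving at least one word unused. Decode $x\in\Sigma^*$ to $\bar x\in\Delta^*$ by cutting it into words of that length, erasing the unused ones and any incomplete last word. Every $w\in\Delta^*$ has infinitely many preimages.

Let $d(x,y)$ be the minimum of $D(\bar x,\bar y)$ and the rational function that equals $0$ for $x=y$ and $+\infty$ otherwise. Then $d$ is rational, symmetric, zero on the diagonal, and at least $2$ elsewhere. For distinct $x,y,z$,
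$$d(x,z)+d(z,y)\ge g(\bar x)+g(\bar y)+2g(\bar z)-4\ge d(x,y).$$
Thus $d$ is a metric.

*The bandwidth set.* By Lemma 1, $W(d)=W(-\theta)$. By (4), $\exp(t\theta)$ contains a positive multiple of each $\exp(-tk_\lambda)$, $\lambda\in\mathcal T$, as a principal submatrix. Hence $W(d)\subseteq S$ by (3).

Conversely, let $t\in S$. The kernel $\exp(t\theta)-\mathbf 1$ vanishes outside one diagonal block for each $\lambda\in\mathcal T$. By (2) and (4), the entries of that block are
$$\big(e^{t(2-2N)}-1\big)+e^{t(2-2N)}\sum_{\emptyset\ne Z\subseteq X\cap Y}\mu_t(Z).$$
All $\mu_t(Z)$ are non-negative, so the block is PDS. Hence $t\in W(d)$. The transducer depends on $S$ only through $\alpha$, which proves the first statement.

*Weights in $\mathbb Z[\sqrt2]$.* Let $S$ be effectively closed. By Lemma 3, it suffices to show that $\mathcal T$ is r.e. We may assume $S\ne[0,\infty)$ and fix a rational $\tau\in(0,1)$ with $S\cap(0,\tau)=\emptyset$.

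For a small table, we can enumerate the open rational intervals on whose closures all the computable functions $t\mapsto\mu_t(Z)$ are positive. By compactness, the table belongs to $\mathcal T$ iff, for some $R$, finitely many of these intervals cover $[R,2R]$ and, together with finitely many enumerated intervals of $\mathbb R\setminus S$, cover $[\tau,R]$. This condition is r.e.

Conversely, if the weights lie in $\mathbb Z[\sqrt2]$, then $d$ is computable. A number $t\ge0$ lies outside $W(d)$ iff $\sum_{i,j}c_ic_je^{-td(x_i,x_j)}<0$ for some strings $x_i$ and rationals $c_i$. The rational intervals on whose closures one such inequality holds can be enumerated. □

For example, some rational metric with weights in $\mathbb Z[\sqrt2]$ gives a PDS kernel exactly when $t$ is an integer. Another does so exactly when $t\in\mathbb N+\pi\mathbb N$, where $\pi=3.14\ldots$

## 5 Relationship with the Edit-Distance

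The transducer of Theorem 1 was designed for its purpose. This section shows that the same phenomena occur for the edit-distance when the strings are drawn from a suitable language. We write $W_\sigma(L)$ for the bandwidth set of $d_\sigma$ restricted to $L\subseteq\{a,b\}^*$.

### 5.1 Embedding Matrices up to Potentials

We first record a separator argument of a standard kind.

**Lemma 4.** *For any non-empty finite sets $U_1,\dots,U_n\subseteq\{a,b\}^*$, there is a string $z$ such that for all $u_i,v_i\in U_i$,*
$$d_\sigma(u_1zu_2\cdots zu_n,\ v_1zv_2\cdots zv_n)=\sum_id_\sigma(u_i,v_i).$$

*Proof.* The left side is at most the right side. Choose an integer $D>\sum_i\operatorname{diam}(U_i)/\min(1,\sigma)$, and let $z=(a^{2D}b^{2D})^D$. An optimal alignment has fewer than $D$ edit operations. Therefore, in each copy of $z$ in the first string, the central factor $ab$ of some block $a^{2D}b^{2D}$ is matched intact with a factor $ab$ of the second string.

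The positions of these two factors differ by less than $D$. The positions of corresponding blocks in the two strings also differ by less than $D$. The matched factor is thus less than $2D$ positions from the center of the corresponding block, so it is that center.

Cut the alignment at one such center in each copy of $z$. The $i$th piece aligns $u_i$ with $v_i$, surrounded by a common prefix and suffix. It costs at least $d_\sigma(u_i,v_i)$. □

For a subset $A$ of a finite set $I$, let the *cut* $\delta_A(i,j)$ be $1$ if exactly one of $i,j$ lies in $A$, and $0$ otherwise. Let $\mathcal K_\sigma$ be the class of finite matrices
$$k=2e+\sigma\sum_An_A\delta_A,$$
where $n_A\in\mathbb N$ and $e$ is symmetric, with zero diagonal and entries in $\mathbb N$. No triangle inequality is required of $e$.

**Proposition 2.** *Let $0<\sigma\le2$, and let $S$ be a closed semigroup. Suppose that for each $t_0\in(0,\infty)\setminus S$ there is $k\in\mathcal K_\sigma$ with $S\subseteq W(k)$ and $t_0\notin W(k)$. Then $S=W_\sigma(L)$ for some language $L$.*

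*Proof.* If $S=[0,\infty)$, a single string suffices. Otherwise, fix $\tau>0$ with $S\cap(0,\tau)=\emptyset$.

Let $k\in\mathcal K_\sigma$ be indexed by $I$, and let $m\ge1$. Number the points of $I\times\{1,\dots,m\}$ from $1$ to $M$, and call $i$ the *type* of $(i,p)$. Choose an integer $h\ge1/\sigma$. Following [2], consider the strings
$$P=(ab)^{hM},\qquad P'=(ab)^{hM+1},\qquad O_j=(ab)^{hj}\,a\,(ab)^{h(M-j)}\quad(1\le j\le M).$$
Their distances are
$$d_\sigma(P,O_j)=d_\sigma(P',O_j)=1,\qquad d_\sigma(P,P')=2,\qquad d_\sigma(O_j,O_l)=2\quad(j\ne l).\tag{5}$$
The upper bounds are immediate, and the lengths give all the lower bounds but the last. The strings $O_j$ and $O_l$ have equal length and differ in $2h|j-l|$ positions. An alignment of them either uses at least two insertions or deletions, or has substitution cost at least $2h\sigma\ge2$.

We give point number $j$ a string made of the following fields, separated as in Lemma 4.

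- For each pair $\{i,i'\}\subseteq I$, taken in a fixed order, there are $e(i,i')$ fields. They contain $P$ if the point has type $i$, $P'$ if it has type $i'$, and $O_j$ otherwise.
- For each $A$, there are $n_A$ fields. They contain $a$ if the type lies in $A$, and $b$ otherwise.
- One last field contains $O_j$.

Let $g(i)\ge1$ be the number of fields in which a point of type $i$ has a string $O_j$. This number does not depend on $m$. By (5), distinct points of types $i$ and $i'$ are at distance
$$k(i,i')+g(i)+g(i').$$
We have therefore realized the matrix $d^{(m)}$ of Lemma 1 by a finite language.

Do this for all $m$ and all of the countably many $k\in\mathcal K_\sigma$ with $S\subseteq W(k)$. We obtain finite languages $L_1,L_2,\dots$. By Lemma 1, every $t_0\notin S$ fails on one of them. For $t\in S\setminus\{0\}$, all their kernel matrices have least eigenvalue at least $\eta=1-e^{-2\tau}$.

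Prefix all strings of $L_n$ by $a^{\ell_n}$, which preserves their mutual distances, and let $L$ be the union of the resulting sets. Distances dominate differences of length. We can thus let $\ell_n$ grow so fast that, for all $t\ge\tau$ and $n\ne n'$, the block of the kernel between the $n$th and $n'$th sets has operator norm at most $\eta2^{-n-n'}$.

For $t\in S\setminus\{0\}$, the quadratic form at a finitely supported vector with parts $c_n$ is then at least
$$\eta\sum_n\|c_n\|^2-\eta\Big(\sum_n2^{-n}\|c_n\|\Big)^2\ge0.$$
Hence $W_\sigma(L)=S$. □

### 5.2 Irrational Substitution Costs

**Theorem 2.** *Let $\sigma\in(0,2)$ be irrational. A set equals $W_\sigma(L)$ for some $L\subseteq\{a,b\}^*$ iff it is a closed semigroup.*

*Proof.* Necessity was noted in Section 3. Let $S$ be a closed semigroup and $t_0\in(0,\infty)\setminus S$. Proposition 1 gives an $S$-stable matrix $k$ with $t_0\notin W(k)$. After adding a potential, we may assume that its diagonal is zero.

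For $i\ne j$, the matrix $\delta_{\{i\}}+\delta_{\{j\}}-\delta_{\{i,j\}}$ equals $2$ at $(i,j)$ and $(j,i)$ and vanishes elsewhere. Hence $k$ is a real linear combination of cuts. Since $\sigma\mathbb N+2\mathbb Z$ is dense in $\mathbb R$, a small change of the coefficients keeps both properties of $k$ and gives
$$k=2e'+\sigma\sum_An_A\delta_A.$$
Here $n_A\in\mathbb N$, and $e'$ is a symmetric integer matrix with zero diagonal and possibly negative entries.

Apply Lemma 1 with $g$ equal to an integer constant $G>\max|e'(i,j)|$. At distinct points of types $i$ and $j$,
$$d^{(m)}=2\big(e'(i,j)+G\big)+\sigma\sum_An_A\delta_A(i,j).$$
A cut of the types is also a cut of the points, so $d^{(m)}\in\mathcal K_\sigma$. Its bandwidth set contains $S$ and, for large $m$, omits $t_0$. Proposition 2 applies. □

The theorem covers almost every substitution cost in $(0,2)$. For these costs, closure under products and limits accounts for every implication between valid bandwidths that holds on all languages.

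### 5.3 Unit Costs

For rational $\sigma$, the distances lie in a discrete subgroup of $\mathbb R$ and the approximation above is unavailable. A different construction controls all bandwidths below twice the smallest positive one.

**Theorem 3.** *Let $0<\sigma\le2$; in particular, $\sigma=1$ is allowed. For every $\tau>0$ and every closed $F\subseteq[\tau,2\tau]$, there is $L\subseteq\{a,b\}^*$ with*
$$W_\sigma(L)=\{0\}\cup F\cup[2\tau,\infty).$$

*Proof.* The right side is a closed semigroup $S$. Fix $t_0\in(0,2\tau)\setminus F$, and write $r=\exp(-2t)$ and $r_0=\exp(-2t_0)$. Choose integers $p,p'$ and $q>0$ such that $p/q<r_0<p'/q$ and the interval $[p/q,p'/q]$ contains no number $\exp(-2s)$ with $s\in S$. The polynomial
$$\varphi(r)=(1-r)(qr-p)(qr-p')$$
is non-negative for $t\in S$ and negative for $t=t_0$.

Since $\varphi$ has integer coefficients and $\varphi(1)=0$, we can write
$$\varphi=U-U',\qquad U=\sum_{j=0}^{J-1}r^{u_j},\qquad U'=\sum_{j=0}^{J-1}r^{u'_j},$$
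with exponents in $\{0,1,2,3\}$. By adding equal terms to both sums, we may assume that $J$ is prime.

Let $H=(\mathbb Z/J\mathbb Z)^n$ and $M=J^n$. Fix $t_1\in(t_0,2\tau)$, and put $D=\lceil\ln M/(2t_1)\rceil$. Define a matrix $e$ on $H\times\{0,1\}$ to be zero on the diagonal and, at distinct points,
$$e((h,\xi),(h',\xi'))=\begin{cases}D+u_{h\cdot h'}&\text{if }\xi=\xi',\\ D+u'_{h\cdot h'}&\text{if }\xi\ne\xi'.\end{cases}$$
Then $k=2e$ belongs to $\mathcal K_\sigma$.

Let $\omega$ be a primitive $J$th root of unity. The indicator of $h\cdot h'=j$ equals $\frac1J\sum_{l=0}^{J-1}\omega^{l(h\cdot h'-j)}$. For $l\ne0$, the matrix $(\omega^{l\,h\cdot h'})_{h,h'}$ is $\sqrt M$ times a unitary matrix. The indicator matrix therefore differs from $\mathbf 1/J$ by at most $\sqrt M$ in operator norm. Summing over $j$ and correcting the diagonal, we obtain
$$\exp(-tk)=\mathrm{Id}+\frac{r^D}{J}\begin{pmatrix}U\mathbf 1&U'\mathbf 1\\U'\mathbf 1&U\mathbf 1\end{pmatrix}+E,\qquad\|E\|\le r^D(2J\sqrt M+1).$$
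The eigenvalues of the middle term are $0$, $Mr^D(U+U')/J$, and $Mr^D\varphi(r)/J$.

For $t\in S\setminus\{0\}$, these eigenvalues are non-negative, and $r^D\le M^{-\tau/t_1}=o(M^{-1/2})$ uniformly in $t$. Hence $S\subseteq W(k)$ for large $n$.

For $t=t_0$, the least eigenvalue of $\exp(-tk)$ is at most
$$1+Mr_0^D\big(\varphi(r_0)/J+o(1)\big).$$
This tends to $-\infty$, because $Mr_0^D\ge r_0M^{1-t_0/t_1}$. Hence $t_0\notin W(k)$ for large $n$, and Proposition 2 applies. □

Thus, for the ordinary edit kernel on a language, the valid bandwidths in $[\tau,2\tau]$ can be uncountable and contain no interval. Validity at finitely many bandwidths in $[\tau,2\tau)$ guarantees validity at no other point of that range.

## 6 Conclusion

We determined the possible sets of valid bandwidths for rational metrics, and for the binary edit-distance on arbitrary languages when the substitution cost is irrational and below twice the gap cost. In both cases they are all the closed semigroups. The general closure properties used in [5] therefore admit no strengthening, as regards bandwidths, in either setting.

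Two questions remain open. For unit costs, we have not shown that every closed semigroup occurs. By Proposition 2, it would suffice to find suitable finite matrices with even non-negative entries and zero diagonal. We also do not know which bandwidth sets the edit-distance has on regular languages.
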